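\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\LB}{\mathrm{LB}_n}
\newcommand{\UB}{\mathrm{UB}_n}
\newcommand{\se}{\mathrm{se}_n}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\iu}{\mathrm{i}}

\title{\bf Parametric-Rate Inference for a Maximal Parameter under a Necessary and Sufficient Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider inference for the largest of many smooth parameters when several may be tied. The stabilized one-step estimator of Luedtke and van der Laan gives a valid lower confidence bound, and gives an asymptotically exact interval if a maximizer can be learned quickly from past observations. We show that their theorem still holds when the selection also uses a certain index computed from the entire sample. This index is asymptotically independent of the data, whatever the number of parameters and whatever their values.
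We apply the result to the maximal absolute correlation between an outcome and $p$ arbitrarily dependent predictors, $s$ of which are tied. The lower bound is valid for every $p$. When $p/s\to\infty$ and $\log p=o(n)$, a margin of $(1+\epsilon)\sqrt{2\log(p/s)}$ standard errors yields the interval of an oracle who is given a maximizer. At such margins, selection from past observations must discard a fixed fraction of the sample. When $\log p=O(\sqrt n)$, we determine exactly which profiles of gaps admit an asymptotically normal estimator, and show that ours is asymptotically normal for all of them.
\end{abstract}

\section{Introduction}
Let $O_1,\ldots,O_n$ be independent draws from $P_0$, and suppose the target is
\begin{align}
\Psi_n(P_0)\equiv\max_{d\in\D}\Psi^d(P_0), \label{eq:target}
\end{align}
where each $\Psi^d$ is pathwise differentiable. Examples are the value of the best treatment rule in a class and the largest absolute correlation between an outcome and one of $p$ predictors \citep{MQ}. Someone who knew a maximizer could report the usual Wald interval for it. Estimating the maximizer from the same data biases that interval upward, and at ties no regular estimator exists in general \citep{HP}.

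\citet{LvdL} avoid this bias by evaluating each observation at an index selected from the preceding ones. Their Theorem 1 shows that the resulting lower bound is valid however poor the selections are. It also shows that the two-sided interval is asymptotically exact if the selections fall short of the maximum by $o_{P_0}(n^{-1/2})$ on average, which is their condition C4. For the maximal correlation they assume $\log p=o(\sqrt n)$, and for C4 a margin of $t_n\sqrt{\log p/n}$, with $t_n\to\infty$, between the maximizers and the other predictors.

Later work has developed this approach and several alternatives. \citet{HLM} treat survival outcomes when $\log p=o(n^{1/4})$. \citet{SLS} and \citet{WCAS} estimate optimal treatment values under margin conditions by subagging and by smoothing. \citet{ZLL} and \citet{KR} give confidence sets for the best index in high dimensions. Sharp constants are available for Gaussian data. With independent coordinates and a single maximizer leading by $(1+\epsilon)\sqrt{2\log p}$ standard errors, conditional intervals \citep{LSST,AKM} and the cumulative-gap interval of \citet{SB} approach the oracle length. Neither does so under ties, where the former can be very long and the latter pays a multiplicity correction for the tied coordinates \citep[Section 2.3]{SB}.

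In this work we relax the requirement that selections use only the past. We list the indices in random order, compute a full-sample estimate for each, and look for the last estimate that exceeds all of its predecessors by a wide gap. We prove the following.
\begin{enumerate}[noitemsep,label=\arabic*)]
\item The index found in this way can be treated as fixed in advance, with no restriction on the number of indices. Both conclusions of Theorem 1 of \citet{LvdL} therefore extend to selections that use it (Theorem \ref{thm:valid}).
\item It is a maximizer as soon as the expected number of suboptimal indices that appear competitive is small relative to the number of maximizers (Theorems \ref{thm:oracle} and \ref{thm:corr}).
\item In the correlation example, this margin condition is necessary for any estimator to be asymptotically normal (Theorem \ref{thm:sharp}). Within a constant factor of the threshold, no selection from past observations satisfies C4 without discarding a fixed fraction of the sample (Theorem \ref{thm:past}).
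\end{enumerate}
The data need not be Gaussian, and neither the number of ties nor the dependence among the estimates needs to be known.

The construction borrows ideas from other areas. Acting only on sizeable improvements resembles the Ladder algorithm of \citet{BH}. Checking that a choice is stable before using it is the propose-test-release principle of \citet{DL}. Random thresholds and random orderings are standard ways to make learning algorithms replicable \citep{ILPS,Bun}. The quantity $\sqrt{2\log(p/s)}$ is also the threshold for recovering most of the support of a sparse Gaussian mean vector \citep{BNST}.

\section{Estimator}\label{sec:est}
We allow $P_0$ to change with $n$. We abbreviate $\Psi^d(P_0)$ and $\Psi_n(P_0)$ to $\Psi^d$ and $\Psi_n$, and write $r(d)\equiv\sqrt n(\Psi_n-\Psi^d)$. The set $\D$ is finite, of arbitrary size $q\ge2$.

\subsection{Selection from past observations}
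For $j=\ell_n,\ldots,n-1$, \citet{LvdL} use $O_1,\ldots,O_j$ to obtain an index $d_{nj}$, an estimate $\hat P_{nj}$ of $P_0$, and an estimate $\hat\sigma_{nj}$ of the standard deviation of $D^{d_{nj}}(\hat P_{nj})(O)$. Here $D^d$ is the canonical gradient of $\Psi^d$. Let $\bar\sigma_n$ be the harmonic mean of the $\hat\sigma_{nj}$ and let $w_j\equiv\bar\sigma_n/\hat\sigma_{nj}$. Their estimator and its natural centering are
\begin{align*}
\psi_n\equiv\frac{1}{n-\ell_n}\sum_{j}w_j\left[\Psi^{d_{nj}}(\hat P_{nj})+D^{d_{nj}}(\hat P_{nj})(O_{j+1})\right],\qquad
\bar\Psi_n\equiv\frac{1}{n-\ell_n}\sum_j w_j\Psi^{d_{nj}},
\end{align*}
and the standard error is $\se\equiv\bar\sigma_n/\sqrt{n-\ell_n}$. Their conditions C1--C3 serve to show that $(\psi_n-\bar\Psi_n)/\se$ is asymptotically standard normal. Their last condition can be written as
\begin{align}
(\Psi_n-\bar\Psi_n)/\se\to0\ \text{ in probability}. \tag{C4}
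\end{align}

\subsection{Estimator and confidence interval}
Let $\hat\psi^d$ be a preliminary estimate of $\Psi^d$ based on all $n$ observations, and let $\omega=\omega_n\to\infty$ be a tuning sequence, which may grow arbitrarily slowly. Independently of the data and of each other, draw a uniformly random ordering $d_1,\ldots,d_q$ of $\D$ and a variable $\eta$ uniform on $[\omega/4,\omega/2]$. Define the jumps
\begin{align*}
J_k\equiv\sqrt n\left(\hat\psi^{d_k}-\max_{j<k}\hat\psi^{d_j}\right),\qquad k=1,\ldots,q,
\end{align*}
where an empty maximum is $-\infty$. We \emph{flag} position $k$ if
\begin{align}
J_k>\omega+\eta\quad\text{and}\quad J_j<\omega-\eta\ \text{ for all }j>k. \label{eq:flag}
\end{align}
At most one position is flagged. Let $\hat d$ be the index in that position, and let $\hat d\equiv d_1$ if there is none.

For each $a\in\D$, suppose we have an estimator $\psi_n(a)$, a standard error $\se(a)$, and a possibly random centering $\bar\Psi_n(a)\le\Psi_n$, none of which uses the ordering or $\eta$. We have two versions in mind.
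\begin{itemize}[noitemsep]
\item In the \emph{stabilized version}, these are the quantities of the previous subsection, with $d_{nj}$ allowed to depend on $a$ as well as on $O_1,\ldots,O_j$. Ignoring $a$ gives back the original estimator.
\item In the \emph{direct version}, $\psi_n(a)$ is an ordinary full-sample estimator of $\Psi^a$, $\se(a)=\hat\sigma_a/\sqrt n$, and $\bar\Psi_n(a)=\Psi^a$.
\end{itemize}
With $z$ the $1-\alpha/2$ standard normal quantile, our interval is
\begin{align*}
[\LB,\UB]\equiv\left[\psi_n(\hat d)\pm z\,\se(\hat d)\right].
\end{align*}

\subsection{First main result: validity with full-sample selection}
We use two conditions, both discussed in Section \ref{sec:conds}.
\begin{enumerate}[noitemsep,label=A\arabic*),ref=A\arabic*]
\item There is a constant $B$ such that changing one observation changes each $\hat\psi^d$ by at most $B/n$. \label{A1}
\item For every nonrandom sequence $a_n\in\D$, $[\psi_n(a_n)-\bar\Psi_n(a_n)]/\se(a_n)$ converges in distribution to $N(0,1)$. \label{A2}
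\end{enumerate}
We also use the bounded differences inequalities \citep[Corollary 3.2 and Theorem 6.2]{BLM}. If changing one observation changes $f$ by at most $c/\sqrt n$, then
\begin{align}
\Var(f)\le c^2/4,\qquad \Pr(f-Ef\ge t)\le e^{-2t^2/c^2}\quad(t\ge0). \label{eq:bd}
\end{align}

\begin{theorem}[Validity with full-sample selection]\label{thm:valid}
Under \ref{A1}, there is an index $d^*$, independent of the data, such that
\begin{align}
\Pr(\hat d\ne d^*)\le 4B/\omega+2e^{-\omega^2/(32B^2)}. \label{eq:couple}
\end{align}
Under \ref{A1} and \ref{A2}, $\liminf_n\Pr(\LB\le\Psi_n)\ge1-\alpha/2$. If in addition C4 holds for $\bar\Psi_n(\hat d)$ and $\se(\hat d)$, then $\Pr(\LB\le\Psi_n\le\UB)\to1-\alpha$.
\end{theorem}
\begin{proof}
Condition on the ordering, and let
\begin{align*}
R_k\equiv\min\Big\{J_k-\omega,\ \omega-\max_{j>k}J_j\Big\},\qquad R\equiv\max_kR_k.
\end{align*}
Position $k$ is flagged exactly when $R_k>\eta$. The maximum of any nonempty collection of the $R_k$ satisfies (\ref{eq:bd}) with $c=2B$. For $k<k'$,
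\begin{align}
R_k+R_{k'}\le(\omega-J_{k'})+(J_{k'}-\omega)=0. \label{eq:anti}
\end{align}
Let $k^*$ be the least $k$ with $E\max_{j\le k}R_j>0$, or $q$ if there is no such $k$. Then $E\max_{j<k^*}R_j\le0$ by minimality, and $E\max_{j>k^*}R_j\le0$ by (\ref{eq:anti}). Hence
\begin{align*}
\Pr\Big(\max_{j\ne k^*}R_j>\omega/4\Big)\le2e^{-\omega^2/(32B^2)}.
\end{align*}
The probability that $\eta$ lies between $R$ and $ER$ is at most $(4/\omega)E|R-ER|\le4B/\omega$. Outside these two events, position $k^*$ is flagged if $ER>\eta$, and no position is flagged otherwise. Set $d^*\equiv d_{k^*}$ in the first case and $d^*\equiv d_1$ in the second. This index is determined by $P_0$, the ordering and $\eta$, and it satisfies (\ref{eq:couple}).

Let $Z_n(a)\equiv[\psi_n(a)-\bar\Psi_n(a)]/\se(a)$. Since \ref{A2} holds along every sequence, $\max_a|\Pr(Z_n(a)\le t)-\Phi(t)|\to0$ for each $t$. By independence $Z_n(d^*)$ is asymptotically $N(0,1)$, and by (\ref{eq:couple}) so is $Z_n(\hat d)$. Finally,
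\begin{align*}
\frac{\psi_n(\hat d)-\Psi_n}{\se(\hat d)}=Z_n(\hat d)-\frac{\Psi_n-\bar\Psi_n(\hat d)}{\se(\hat d)}.
\end{align*}
The last fraction is nonnegative, and it vanishes in probability under C4.
\end{proof}

\subsection{Second main result: attaining the oracle interval}
Two more conditions ensure that $\hat d$ is a maximizer, up to a negligible error.
\begin{enumerate}[noitemsep,label=A\arabic*),ref=A\arabic*,start=3]
\item $|E\hat\psi^d-\Psi^d|\le B/\sqrt n$ for all $d\in\D$. \label{A3}
\item There are nonempty sets $S_n\subseteq\D$ with $\max_{d\in S_n}r(d)\to0$ and \label{A4}
\begin{align*}
\frac{1}{|S_n|}\sum_{d\notin S_n}\Pr\left(\hat\psi^d>\Psi_n-2\omega/\sqrt n\right)\to0.
\end{align*}
\end{enumerate}

\begin{theorem}[Oracle property]\label{thm:oracle}
Under \ref{A1}, \ref{A3} and \ref{A4}, with probability tending to one $\hat d$ is the first element of $S_n$ in the random ordering. If the direct version satisfies \ref{A2} and the $\hat\sigma_a$ are bounded away from zero, then its coverage tends to $1-\alpha$.
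\end{theorem}
With probability tending to one, the direct interval thus equals that of an oracle who is given a uniformly random element of $S_n$. If $S_n=\{d_0\}$ and $\psi_n(d_0)$ is efficient for $\Psi^{d_0}$, our estimator has the efficient influence function.

The difficulty in the proof is that $S_n$ may be very large. The running maximum of the estimates can then climb far above $\Psi_n$ through noise alone. The next lemma, proved in the appendix, shows that it does so only in small steps. Its bound does not involve $q$.

\begin{lemma}\label{lem:jump}
Let $W_1,\ldots,W_q$ be functions of the sample with $EW_k\le0$, each of which changes by at most $B/\sqrt n$ when one observation changes. For every $u>0$,
\begin{align*}
\Pr\Big(W_k\ge2u\ \text{ and }\ W_k-\max_{j<k}W_j\ge5u\ \text{ for some }k\Big)\le2(B/u)^4.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
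Let $V_k\equiv\sqrt n(\hat\psi^{d_k}-\Psi_n)$, and let $k_0$ be the first position occupied by an element of $S_n$. A given $d\notin S_n$ precedes all of $S_n$ with probability $1/(|S_n|+1)$, independently of the data. By \ref{A4} and a union bound, $\max_{j<k_0}V_j\le-2\omega$ with probability tending to one. By \ref{A3} and (\ref{eq:bd}), $V_{k_0}\ge-\omega/8$ with probability tending to one. On these events $J_{k_0}>3\omega/2\ge\omega+\eta$.

On the same events, any $k>k_0$ with $J_k\ge\omega/2$ has $V_k\ge3\omega/8$, so that $V_k-B\ge\omega/5$ for large $n$. Given the ordering, apply Lemma \ref{lem:jump} with $W_k=V_k-B$ and $u=\omega/10$. It bounds the probability of such a $k$ by $2(10B/\omega)^4\to0$. Since $\omega/2\le\omega-\eta$, position $k_0$ is flagged with probability tending to one.

In the direct version, the quantity in C4 is $r(\hat d)/\hat\sigma_{\hat d}$, which therefore vanishes in probability. Theorem \ref{thm:valid} gives the coverage.
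\end{proof}

\subsection{Discussion of conditions}\label{sec:conds}
Condition \ref{A2} concerns one fixed value of $a$ at a time. In the stabilized version it is the conclusion that \citet{LvdL} draw from C1--C3. In the direct version it is ordinary asymptotic normality for one smooth parameter. The second-order remainder is then never evaluated at a data-dependent index, which is why our example needs no restriction on $p$ for the lower bound.

Conditions \ref{A1} and \ref{A3} are additional to theirs, and they concern only the preliminary estimates. They hold for Lipschitz functions of finitely many bounded sample moments. They also hold, conditionally, for one-step estimators with bounded gradients and nuisance parameters fitted on a separate subsample, where \ref{A3} asks for remainders that are uniformly $O(n^{-1/2})$. Theorem \ref{thm:valid} does not need the preliminary estimates to be accurate. It also applies to infinite $\D$ if the flag is computed on a finite subset.

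Condition \ref{A4} can fail when the original estimator satisfies C4, for example if the gaps $r(d)$ fill out an interval near zero. A small validation sample lets one interval serve in both situations. Set aside a further $n'=\lceil n/\omega\rceil=o(n)$ observations, and compute from them estimates $\tilde\psi^d$ that satisfy \ref{A1} and \ref{A3} with $n'$ in place of $n$. Given any selections $d'_{nj}$ based on $O_1,\ldots,O_j$, use the stabilized version with
\begin{align}
d_{nj}\equiv\begin{cases}a&\text{if }\sqrt n\,(\tilde\psi^{a}-\tilde\psi^{d'_{nj}})>\omega/2,\\ d'_{nj}&\text{otherwise.}\end{cases} \label{eq:hybrid}
\end{align}

\begin{proposition}\label{prop:hybrid}
Suppose that $\limsup\ell_n/n<1$ and that all $\hat\sigma_{nj}$ lie in a fixed compact subset of $(0,\infty)$. The selections (\ref{eq:hybrid}) with $a=\hat d$ satisfy C4 in each of the following cases:
\begin{enumerate}[noitemsep,label=(\roman*)]
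\item the selections $d'_{nj}$ satisfy C4;
\item \ref{A1}, \ref{A3} and \ref{A4} hold, and $r(d)\ge\omega$ for all $d\notin S_n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Here C4 says that the average of $r(d_{nj})$ over $j$ vanishes in probability. Condition on everything except the validation sample. Write $r'=r(d'_{nj})$, $\hat r=r(\hat d)$, and $\sqrt n(\tilde\psi^{\hat d}-\tilde\psi^{d'_{nj}})=r'-\hat r+e$. For large $n$ and $x\ge\omega/3$, (\ref{eq:bd}) and the bias bound give $\Pr(|e|\ge x)\le4e^{-x^2/(8B^2\omega)}$. Let $\epsilon_n\equiv\sup_{x\ge\omega/3}12xe^{-x^2/(8B^2\omega)}$, which tends to zero.

If $\hat r>2r'$, then choosing $\hat d$ requires $e\ge(\omega+\hat r)/2$. So in all cases $E\,r(d_{nj})\le2r'+\epsilon_n$. Averaging over $j$ and applying Markov's inequality conditionally proves (i).

In case (ii), Theorem \ref{thm:oracle} lets us assume $\hat d\in S_n$. If $d'_{nj}\notin S_n$, then for large $n$ choosing it requires $e\le-r'/3$. So $E\,r(d_{nj})\le\max_{d\in S_n}r(d)+\epsilon_n$, and we conclude in the same way.
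\end{proof}

Without a margin, the lower bound of the direct version is valid but may be loose. It can be replaced by the larger of $\LB$ and $\max_d\hat\psi^d-(B\sqrt{\log q}+\omega)/\sqrt n$. Under \ref{A1} and \ref{A3}, (\ref{eq:bd}) and a union bound show that the second quantity exceeds $\Psi_n$ with probability tending to zero. The coverage statements are therefore unchanged, and the bound falls short of $\Psi_n$ by at most $[B\sqrt{\log q}+\omega+O_{P_0}(1)]/\sqrt n$.

\subsection{Computation}
One pass through the ordered estimates finds $\hat d$. It suffices to store the running maximum, the last position whose jump exceeded $\omega+\eta$, and whether a later jump has reached $\omega-\eta$. In the example below, the direct version takes $O(np)$ time and does not depend on the order of the observations.

\section{Maximal correlation example}
\subsection{Problem formulation}
Let $O=(X_1,\ldots,X_p,Y)\in[-1,1]^{p+1}$ and $\rho_k\equiv\Corr(X_k,Y)$. The target $\Psi_n=\max_k|\rho_k|$ has the form (\ref{eq:target}) with $d=(k,m)\in\{1,\ldots,p\}\times\{-1,1\}$ and $\Psi^d=m\rho_k$. If $\tilde X_k$ and $\tilde Y$ are the standardized variables, the canonical gradient is
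\begin{align*}
D^d=m\left[\tilde X_k\tilde Y-\tfrac12\rho_k(\tilde X_k^2+\tilde Y^2)\right].
\end{align*}
Let $\sigma_k^2$ be its variance. Fix $\delta\in(0,1]$ and $\gamma\in(0,1/2]$. Following \citet{LvdL}, we work in the model $\mathcal M_n$ in which all coordinates of $O$ have standard deviation at least $\delta$ and all $\sigma_k^2\ge\gamma$. The gap of predictor $k$, in standard errors, is
\begin{align*}
\Delta_k\equiv\sqrt n\,(\Psi_n-|\rho_k|)/\sigma_k.
\end{align*}

\subsection{Our estimator}
We use the direct version. Both $\hat\psi^d$ and $\psi_n(d)$ are $m$ times the sample correlation, with the two sample standard deviations bounded below by $\delta/2$. We take $\hat\sigma_d$ to be the plug-in estimate of $\sigma_k$, truncated to a compact subset of $(0,\infty)$ containing all values that $\sigma_k$ can take in $\mathcal M_n$.

\begin{theorem}[Coverage]\label{thm:corr}
For any sequence $p=p_n$ and any $P_0\in\mathcal M_n$, $\liminf_n\Pr(\LB\le\Psi_n)\ge1-\alpha/2$. The two-sided coverage tends to $1-\alpha$ if $\Psi_n=0$ for all $n$. It also does so if $\sqrt n\Psi_n\ge2\omega$ and there is a set $\mathcal K^\star$ of $s\ge1$ predictors with $\max_{k\in\mathcal K^\star}\Delta_k\to0$ and
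\begin{align}
\frac1s\sum_{k\notin\mathcal K^\star}e^{-(\Delta_k-L_n)_+^2/2}\to0,\qquad L_n\equiv C_0\left(\omega+\frac{\log(p/s)}{\sqrt n}\right), \label{eq:suff}
\end{align}
where $C_0$ depends only on $\delta$ and $\gamma$.
\end{theorem}
For instance, suppose that $\log(p/s)=o(n)$ and $\omega=o(\sqrt{\log(p/s)})$. Then $L_n=o(\sqrt{\log(p/s)})$, and (\ref{eq:suff}) holds whenever, for a fixed $\epsilon>0$,
\begin{align*}
\min_{k\notin\mathcal K^\star}\Delta_k\ge(1+\epsilon)\sqrt{2\log(p/s)}.
\end{align*}
Compared with the margin condition of \citet{LvdL}, a diverging factor has become $(1+\epsilon)\sqrt2$ and $p$ has become $p/s$. The range $\log p=o(\sqrt n)$ has become $\log(p/s)=o(n)$.

\subsection{Necessity of the margin condition}
For each $n$, fix $s\in\{1,\ldots,p\}$ and numbers $g_0,g_1,\ldots,g_{p-s}\in[0,\sqrt n/4]$ with $g_0\to\infty$. Let $\mathcal M_n(s,g)$ consist of the distributions in $\mathcal M_n$ for which, after some relabelling of the predictors,
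\begin{enumerate}[noitemsep,label=(\roman*)]
\item $\Delta_k=0$ for $k>p-s$;
\item for each $k\le p-s$, either $\Delta_k=0$ or $\Delta_k\ge g_k$;
\item either $\Psi_n=0$ or $\sqrt n\Psi_n\ge g_0$.
\end{enumerate}
The last requirement excludes a near tie between the two signs of a maximizing predictor.

Call a possibly randomized pair $(\psi_n,\hat\sigma_n)$ \emph{asymptotically normal on} $\mathcal M_n(s,g)$ if $\hat\sigma_n$ lies in a fixed compact subset of $(0,\infty)$ and $\sqrt n(\psi_n-\Psi_n)/\hat\sigma_n$ converges to $N(0,1)$ along every sequence of distributions from these classes. The pair may use $s$ and $g$, and it need not be efficient.

\begin{theorem}[Necessary and sufficient margin condition]\label{thm:sharp}
Suppose that $\log p=O(\sqrt n)$.
\begin{enumerate}[label=(\alph*)]
\item An asymptotically normal pair on $\mathcal M_n(s,g)$ exists if and only if
\begin{align}
\frac1s\sum_{k=1}^{p-s}e^{-(g_k-L)_+^2/2}\to0\quad\text{for every }L>0. \label{eq:sharp}
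\end{align}
In that case ours is one, provided that $\omega$ grows slowly enough.
\item If $g_1=\cdots=g_{p-s}$ and $g_1-\sqrt{2\log(p/s)}\to-\infty$, then no estimator has error $O_{P_0}(n^{-1/2})$ along every sequence from $\mathcal M_n(s,g)$.
\end{enumerate}
\end{theorem}
For a common gap $g_1$ and $s\le p/2$, condition (\ref{eq:sharp}) is equivalent to $g_1-\sqrt{2\log(p/s)}\to+\infty$. Any diverging excess over $\sqrt{2\log(p/s)}$ thus permits the oracle interval, and any diverging shortfall rules out the parametric rate.

Our last result shows that the use of the full sample in the selection is essential.

\begin{theorem}[Cost of selecting from the past]\label{thm:past}
Suppose that $\log p=O(\sqrt n)$, $p/s\to\infty$, and $g_1=\cdots=g_{p-s}=c\sqrt{2\log(p/s)}$ for a constant $c>1$. Consider any stabilized one-step estimator in which $d_{nj}$ uses only $O_1,\ldots,O_j$ and external randomization, and in which the $\hat\sigma_{nj}$ are bounded. If it satisfies C4 along every sequence from $\mathcal M_n(s,g)$, then $\liminf_n\ell_n/n\ge c^{-2}$.
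\end{theorem}
For equal gradient variances, such an estimator gives an interval longer than ours by an asymptotic factor of at least $c/\sqrt{c^2-1}$. This factor is about $2.4$ at $c=1.1$, and it diverges as $c\downarrow1$. Theorems \ref{thm:corr}--\ref{thm:past} are proved in the appendix.

\section{Discussion}
We have shown that one index can be selected from the whole sample and then treated as prespecified, however many indices compete. This extends the validity theorem for the stabilized one-step estimator to selections that look ahead. In the maximal correlation example with $\log p=O(\sqrt n)$, it gives the oracle interval on every class $\mathcal M_n(s,g)$ on which asymptotically normal estimation is possible.

Several limitations remain. As in \citet{LvdL}, only the lower bound is valid without a condition on the gaps, whereas the Gaussian intervals of \citet{SB} cover at every mean vector. The necessity result is a worst case over the dependence among predictors, so smaller margins may suffice under a specified dependence structure. Under ties, the reported interval depends on the random ordering of the indices. Finally, the results are asymptotic in $\omega/B$. We have not optimized the constants in (\ref{eq:couple}) and Lemma \ref{lem:jump} or run simulations, and the choice of $\omega$ in moderate samples is left open.

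\appendix
\section*{Appendix}
\section{Proof of Lemma \ref{lem:jump}}
We use the entropy method. For bounded $F\ge0$, let $\Ent(F)\equiv E[F\log F]-EF\log EF$. Let $\Ent_l$ be the same functional taken over $O_l$, with the other observations held fixed. We need three facts about a bounded function $f\ge0$ of the sample.
\begin{enumerate}[label=(E\arabic*)]
\item $\Ent(f^2)\le\sum_{l=1}^nE\,\Ent_l(f^2)$ \citep[Theorem 4.10]{BLM}.
\item If $f$ varies by at most $c$ as $O_l$ varies, then $\Ent_l(f^2)\le2c^2$. Indeed, $\log x\le x-1$ gives $\Ent_l(f^2)\le\Var_l(f^2)/E_lf^2$. If $f'$ uses an independent copy of $O_l$, then $\Var_l(f^2)=\frac12E_l[(f-f')^2(f+f')^2]\le2c^2E_lf^2$.
\item $\Ent(f^2)\ge E[f^2]\log[1/\Pr(f\ne0)]$, by Jensen's inequality for $x\log x$ conditionally on $\{f\ne0\}$.
\end{enumerate}

The lemma is trivial if $u<B$, so assume $u\ge B$. For each integer $v\ge2$ and each $k$, define
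\begin{align*}
H_{kv}\equiv\min\Big\{W_k-(v-2)u,\ (v-2)u-\max_{j<k}W_j\Big\},\qquad f_{kv}\equiv\min\{(H_{kv}/u-1)_+,1\}.
\end{align*}
If the event in the lemma occurs at $k$, then $v=\lfloor W_k/u\rfloor\ge2$ gives $H_{kv}\ge2u$, and so $f_{kv}=1$. The probability of that event is therefore at most $\sum_{v\ge2}\sum_kEf_{kv}^2$.

Changing one observation changes $H_{kv}$ by at most $B/\sqrt n\le u$, and $f_{kv}$ by at most $B/(u\sqrt n)$. Fix all observations but $O_l$. Either $f_{kv}=0$ for every value of $O_l$, or $H_{kv}>u$ for some value and hence $H_{kv}>0$ for every value. By (E2),
\begin{align*}
\Ent_l(f_{kv}^2)\le\frac{2B^2}{nu^2}\,1\{H_{kv}>0\},
\end{align*}
and (E1) gives $\Ent(f_{kv}^2)\le2(B/u)^2\Pr(H_{kv}>0)$.

On the other hand, $f_{kv}\ne0$ implies $W_k>(v-1)u$. By (\ref{eq:bd}) and (E3), $\Ent(f_{kv}^2)\ge2(v-1)^2(u/B)^2Ef_{kv}^2$. The two bounds together give
\begin{align*}
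Ef_{kv}^2\le\frac{(B/u)^4}{(v-1)^2}\Pr(H_{kv}>0).
\end{align*}
For fixed $v$, the events $\{H_{kv}>0\}$ are disjoint, because on each of them $k$ is the first position with $W_k>(v-2)u$. Summing over $k$ and then over $v$ gives the bound $(\pi^2/6)(B/u)^4$. \qed

\section{Proofs for the maximal correlation example}
\subsection*{Proof of Theorem \ref{thm:corr}}
Constants in this proof depend only on $\delta$ and $\gamma$. The estimate $\hat\psi^d$ is a Lipschitz function of the vector $\hat\mu$ of sample means of $X_k$, $Y$, $X_k^2$, $Y^2$ and $X_kY$. This function equals $\Psi^d$ at $\mu=E\hat\mu$, so \ref{A1} and \ref{A3} hold. Within sup-norm distance $\delta^2/8$ of $\mu$, the bounds on the standard deviations are inactive and the function has bounded second derivatives. Using Taylor's theorem there and the Lipschitz property elsewhere,
\begin{align}
\Big|\hat\psi^d-\Psi^d-\frac1n\sum_{l=1}^nD^d(O_l)\Big|\le C\|\hat\mu-\mu\|_\infty^2. \label{eq:lin}
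\end{align}
The gradients are uniformly bounded and have variance at least $\gamma$. Along any nonrandom sequence of indices, the right side of (\ref{eq:lin}) is $O_{P_0}(1/n)$ and $\hat\sigma_d-\sigma_k\to0$ in probability. Lyapunov's theorem gives \ref{A2}, and Theorem \ref{thm:valid} gives the lower bound. If $\Psi_n=0$, every index is a maximizer and C4 is trivial.

For the last claim we verify \ref{A4}. Bernstein's inequality for the average in (\ref{eq:lin}) and Hoeffding's inequality for the five sample means give
\begin{align}
\Pr\left(\sqrt n\,|\hat\psi^d-\Psi^d|>\sigma_kt+C't^2/\sqrt n\right)\le12e^{-t^2/2}\qquad(t\ge0). \label{eq:tail}
\end{align}
Let $S_n$ contain the $s$ predictors in $\mathcal K^\star$, each with the sign of its correlation. The $s$ indices with the opposite signs have $r(d)\ge4\omega-o(1)$. By (\ref{eq:bd}) and \ref{A3}, they contribute $o(1)$ to the expression in \ref{A4}.

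For $k\notin\mathcal K^\star$, both signs have $r(d)\ge\sigma_k\Delta_k$. Put $t_k\equiv\min\{(\Delta_k-L_n)_+,\,2\sqrt{\log(np/s)}\}$. If $t_k>0$, then for a suitable $C_0$ and large $n$,
\begin{align*}
\sigma_kt_k+C't_k^2/\sqrt n\le\sigma_k\Delta_k-\sqrt\gamma L_n+4C'\log(np/s)/\sqrt n\le\sigma_k\Delta_k-2\omega.
\end{align*}
By (\ref{eq:tail}), the probability in \ref{A4} is at most $12e^{-t_k^2/2}$, a bound that is trivial when $t_k=0$. These indices contribute at most
\begin{align*}
\frac{24}{s}\sum_{k\notin\mathcal K^\star}e^{-(\Delta_k-L_n)_+^2/2}+24\,\frac ps\left(\frac{np}{s}\right)^{-2}\to0.
\end{align*}
Theorem \ref{thm:oracle} completes the proof. \qed

\subsection*{A submodel for the negative results}
Let $Y$ be uniform on $\{-1,1\}$. Form $G$ disjoint groups of predictors, all of the same size. Every predictor in group $a$ equals $Y\xi_a$, where the $\xi_a\in\{-1,1\}$ are independent of one another and of $Y$, and
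\begin{align*}
E\xi_a=\tfrac12+\sigma_*\theta_a/\sqrt n,\qquad\sigma_*\equiv\sqrt3/2.
\end{align*}
We call $\theta_a$ the height of group $a$. All heights below are $O(n^{1/4})$. A predictor in group $a$ has $\rho_k=E\xi_a$ and $\sigma_k^2=1-\rho_k^2$, so if its height is zero its gap is $\max_a\theta_a$. Predictors outside the groups are independent uniform signs, with gaps at least $\sqrt n/4$. These distributions belong to $\mathcal M_n$ for large $n$.

We need two properties of this submodel. The first is that the expectation of a bounded statistic is a polynomial in the heights, and so extends to complex heights. Shifting one real height by $w\in\mathbb C$ multiplies the likelihood by a factor with mean squared modulus
\begin{align*}
\left(1+\frac{\sigma_*^2|w|^2}{n[1-(E\xi_a)^2]}\right)^n\le e^{2|w|^2}
\end{align*}
for large $n$. By the Cauchy--Schwarz inequality, the expectations of uniformly bounded statistics are therefore locally bounded, uniformly in $n$, as functions of a fixed number of complex shifts.

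The second property is that a group below the threshold cannot be detected. Its proof is the truncated second moment argument \citep[see][]{IS}.

\begin{lemma}\label{lem:hide}
Suppose that $\log G\le C_1\sqrt n$ and $0\le h\le\sqrt{2\log G}-A$. Compare the law of the sample when all heights are zero with its law when one uniformly chosen group is raised to height $h$. For $n$ and $A$ larger than constants depending only on $C_1$, their total variation distance is at most $C/A^2$, where $C$ depends only on $C_1$.
\end{lemma}
\begin{proof}
The likelihood ratio is $G^{-1}\sum_a\Lambda_a$, where $\Lambda_a$ is the likelihood ratio of height $h$ to height zero in group $a$. Split each $\Lambda_a$ according to whether it exceeds a level $\lambda$. The truncated parts are independent under the null, with second moments at most $\lambda$. Hence the distance is at most $\pi+\sqrt{\lambda/G}$, where $\pi$ is the probability at height $h$ that $\Lambda_1>\lambda$.

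Let $b\equiv\sqrt{2\log G}\ge A$ and $\lambda\equiv Ge^{-bA/4}$, so that $\sqrt{\lambda/G}\le e^{-A^2/8}$. At height $h$, $\log\Lambda_1$ has mean $h^2/2+O(h^3/\sqrt n)=h^2/2+O(b)$ and variance $O(b^2)$. Moreover,
\begin{align*}
\log\lambda-h^2/2=(b-h)(b+h)/2-bA/4\ge bA/4.
\end{align*}
Chebyshev's inequality gives $\pi=O(A^{-2})$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sharp}}
\emph{Sufficiency in (a).} If (\ref{eq:sharp}) holds for every fixed $L$, it holds along some sequence $L'_n\to\infty$. Since $\log p=O(\sqrt n)$, we can choose $\omega\to\infty$ so that eventually $C_0(\omega+n^{-1/2}\log p)\le L'_n$ and $2\omega\le g_0$. Apply Theorem \ref{thm:corr}, with $\mathcal K^\star$ the set of exact maximizers, separately along the subsequences where $\Psi_n=0$ and where $\Psi_n>0$.

\medskip\noindent\emph{Necessity in (a).} Suppose that an asymptotically normal pair exists, and that along a subsequence the expression in (\ref{eq:sharp}) is at least $\epsilon\in(0,1]$ for some $L$. Convergence along every sequence of distributions is the same as uniform convergence, so asymptotic normality also holds under mixtures over $\mathcal M_n(s,g)$.

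We first reduce to a single gap. Let $N(x)\equiv\#\{1\le k\le p-s:g_k\le x\}$. Then
\begin{align*}
\epsilon s\le\sum_{v=0}^\infty N(L+v)e^{-(v-1)_+^2/2},\qquad\text{while}\qquad\sum_{v=0}^\infty e^{[(v-2)_+^2-(v-1)_+^2]/2}<3.
\end{align*}
So there is an integer $v=v_n\ge0$ such that, with $\bar g\equiv L+v$,
\begin{align}
N(\bar g)\ge(\epsilon s/3)\,e^{(v-2)_+^2/2}. \label{eq:level}
\end{align}
In particular $\bar g=O(n^{1/4})$. Use groups of size $\kappa\equiv\max\{1,\lfloor\epsilon s/6\rfloor\}$, and put
\begin{align*}
G\equiv\lfloor(s+N(\bar g))/\kappa\rfloor,\qquad K\equiv\lceil s/\kappa\rceil\le1+12/\epsilon.
\end{align*}
If $\kappa=1$, then $G-K=N(\bar g)$. Otherwise $G-K\ge\lfloor N(\bar g)/\kappa\rfloor-1$ and $N(\bar g)/\kappa\ge2e^{(v-2)_+^2/2}$. In both cases (\ref{eq:level}) gives
\begin{align}
G-K\ge\max\left\{1,\,(\epsilon/3)e^{(v-2)_+^2/2}\right\}. \label{eq:decoys}
\end{align}
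A configuration lies in $\mathcal M_n(s,g)$ if at least $K$ groups tie for the greatest height and the other groups have gaps at least $\bar g$. Indeed, there are then at least $s$ maximizers, and the remaining grouped predictors number at most $N(\bar g)$. Passing to a further subsequence, we may assume that $K$ is constant and that $v_n$ either is constant or tends to infinity. Let
\begin{align*}
T\equiv\sqrt n(\psi_n-\tfrac12)/\sigma_*,\qquad\tau\equiv\hat\sigma_n/\sigma_*\in[\tau_0,\tau_1]\subset(0,\infty).
\end{align*}

\emph{Case 1: $v_n$ is constant.} This case adapts the argument of \citet{HP}. Keep only $K+1$ groups. For real $t\ne0$, define
\begin{align*}
F_n(\theta,y)\equiv E_\theta\exp\{\iu t(T-y)/\tau\}.
\end{align*}
These functions are entire on $\mathbb C^{K+2}$ and locally bounded uniformly in $n$. Fix a group $a$. Let $\phi_{na}(x,y)$ be the value of $F_n(\theta,y)$ when $\theta_a=x$ and all other heights equal $y$. For real $x<y-\bar g-1$ this configuration eventually lies in $\mathcal M_n(s,g)$, so $\phi_{na}(x,y)\to e^{-t^2/2}$.

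An entire function on $\mathbb C^2$ is determined by its values on an open subset of $\mathbb R^2$. By Montel's theorem, $\phi_{na}$ therefore converges to this constant locally uniformly, and its first derivatives at the origin tend to zero. The derivative in $x$ shows that $\partial F_n/\partial\theta_a\to0$ at the origin, for every $a$. The derivative in $y$ then shows that
\begin{align*}
\frac{\partial F_n}{\partial y}(0,0)=-\iu t\,E_0\left[\tau^{-1}e^{\iu tT/\tau}\right]\to0.
\end{align*}
But $T/\tau$ is asymptotically $N(0,1)$ at $\theta=0$. The real part of the last expectation is thus at least $\tau_1^{-1}-\tau_0^{-1}(1-e^{-t^2/2})+o(1)$. For small $t$ this is bounded away from zero, a contradiction.

\emph{Case 2: $v_n\to\infty$.} Let $Q_y$ be the law of the sample when $K$ of the $G$ groups, chosen uniformly, have height $\bar g+y$ and the others have height zero. For each real $t$, the functions
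\begin{align*}
y\mapsto E_{Q_y}\exp\{\iu t(T-\bar g-y)/\tau\}
\end{align*}
are entire and locally bounded uniformly in $n$. They converge to $e^{-t^2/2}$ for $y\ge0$, and hence for every $y$ by Vitali's theorem. So $(T-\bar g-y)/\tau$ is asymptotically $N(0,1)$ under $Q_y$ for every fixed real $y$, including negative $y$. For a large constant $A$ and all large $n$, it follows that
\begin{align}
Q_{-A}(T-\bar g>-3A/2)\ge3/4,\qquad Q_{-2A}(T-\bar g>-3A/2)\le1/4. \label{eq:sep}
\end{align}

By (\ref{eq:decoys}), $\sqrt{2\log(G-K)}\ge\bar g-C_2$ for a constant $C_2$. Starting from all heights zero, raise the $K$ groups one at a time. At each step, condition on the groups already raised and apply Lemma \ref{lem:hide} to the rest. This shows that $Q_{-A}$ and $Q_{-2A}$ are both eventually within $KC/(A-C_2)^2$ of the same law in total variation. For large $A$ this contradicts (\ref{eq:sep}).

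\medskip\noindent\emph{Part (b).} Use $G=\lfloor p/s\rfloor$ groups of size $s$, and let $A_n\equiv\sqrt{2\log G}-g_1$, which tends to infinity. Raise one uniformly chosen group from height zero, either to $g_1$ or to $g_1+A_n/2$. Both mixtures are supported on $\mathcal M_n(s,g)$, and by Lemma \ref{lem:hide} their total variation distance tends to zero. Their values of $\sqrt n\Psi_n$ differ by $\sigma_*A_n/2\to\infty$. No estimator can have error $O_{P_0}(n^{-1/2})$ under both. \qed

\subsection*{Proof of Theorem \ref{thm:past}}
Use $G=\lfloor p/s\rfloor$ groups of size $s$, with one uniformly chosen group at height $g_1$ and the others at height zero. Let $U_n$ be the number of $j\in\{\ell_n,\ldots,n-1\}$ for which $d_{nj}$ is not a maximizer. Each such $j$ has $r(d_{nj})\ge\sigma_*g_1$, so the quantity in C4 is at least a positive constant times $g_1U_n/n$. As C4 holds along every sequence and $U_n\le n$, we have $EU_n/n\to0$ under the mixture.

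For one observation, the Kullback--Leibler divergence of each configuration from the one with all heights zero is
\begin{align*}
(1+o(1))\,g_1^2/(2n)=(1+o(1))\,c^2n^{-1}\log G.
\end{align*}
Fano's inequality bounds the probability of identifying the raised group from $j$ observations by $[(1+o(1))c^2(j/n)\log G+\log2]/\log G$. Fix $\epsilon\in(0,1/2)$. For large $n$, every $j\le(1-\epsilon)n/c^2$ therefore has probability at least $\epsilon/2$ that $d_{nj}$ is not a maximizer.

If $\ell_n\le(1-2\epsilon)n/c^2$ along a subsequence, then $EU_n/n\ge\epsilon^2/(2c^2)+o(1)$ along it, a contradiction. Letting $\epsilon\downarrow0$ proves the claim. \qed

\end{document}
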